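# Correct Causal Effects from an Incorrect PAG: Certifying LV-Dumb with a Linear Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that compute causal effects from a partial ancestral graph (PAG) assume that the PAG is the true one. The LV-Dumb heuristic of Ramsey, Andrews and Spirtes ignores latent variables, searches for a directed acyclic graph (DAG), and reports the PAG of that DAG. Its output can contain false adjacencies and false causal claims even in the large-sample limit. We ask whether it can yield a false causal *effect*.

We prove that it cannot when the search returns a minimal Markov DAG. Every effect identified by the reported PAG is then correct, under arbitrary latent confounding and selection bias. Minimality can take exponentially many tests to verify, but we show that it is not needed. For any Markov DAG with $m$ edges, at most $2m$ targeted tests certify all its compelled arrowheads and all its identified single-treatment effects. A failed test supplies an edge to delete, and certification requires no multiple-testing correction.

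Joint interventions are harder. For $k$ treatments among $n$ variables, at most $nk2^{k-1}$ further tests suffice, and $k(2^{k-1}-2)$ can be necessary.

## 1 Introduction

A main purpose of causal discovery is to predict the results of interventions. When latent variables may be present, the usual approach learns a PAG and passes it to an identification procedure. Complete procedures exist for covariate adjustment (Perković et al., 2018), for general and conditional effects (Jaber et al., 2019, 2022), and for selection bias (Chen and Mooij, 2026). Their guarantees assume a correct PAG.

Ramsey et al. (2025) found that a very simple method estimates PAGs well in simulation. *LV-Dumb* runs Best Order Score Search (BOSS; Andrews et al., 2023) as though nothing were hidden and converts the resulting DAG to a PAG. They present it as a heuristic without correctness guarantees and leave effect estimation for future work. Its errors can be serious: it may report that $x$ causes $y$ when $x$ is not an ancestor of $y$ (Appendix C). A wrong graph need not give a wrong number, however.

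**Definition 1 (Interventional Soundness).** A PAG is *interventionally sound* for a causal model if, whenever it identifies $p(Y\mid do(X))$, the value it assigns from the model's observational distribution is the model's true $p(Y\mid do(X))$.

Earlier work on DAG search with hidden variables mostly concerns the graph. Chickering and Meek (2002) show that greedy equivalence search converges to a minimal Markov DAG. Ogarrio et al. (2016) relate its adjacencies and unshielded colliders to the true ones. Closest to us, Claassen and Heskes (2012, Lemma 5) show that a DAG with the fewest parameters makes correct claims of non-ancestry, arguing that some equivalent DAG respects the true ancestral order. For effects, Y-structures (Mani et al., 2006) and the witness rule of Entner et al. (2013) give local certificates of unconfoundedness in particular configurations.

We show that the PAG of every minimal Markov DAG is interventionally sound. That statement alone would leave a practical gap, because a permutation search may stop short of a minimal DAG. Even without latent variables, verifying a proposed equivalence class takes a number of tests exponential in the size of its largest undirected clique (Zhang et al., 2024). Shiragur et al. (2024) avoid this cost by learning a coarser causal partition with $O(n^5)$ tests, also without latent variables. We certify the causal conclusions of the DAG already in hand, with latent and selection variables allowed, using a number of tests linear in its edge count.

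Section 2 fixes notation. Section 3 describes the effects that LV-Dumb reports, and Section 4 gives the certification algorithm. Section 5 states the guarantees. Proofs and worked examples are in the appendices.

**Contributions.**

- A proof that the PAG of a minimal Markov DAG is interventionally sound under latent confounding and selection bias.
- A certificate of at most $2m$ tests that replaces minimality for arrowheads and single-treatment effects, with a polynomial repair procedure.
- Upper and lower bounds showing that joint interventions require exponentially many tests in the number of treatments.
- A proof that, without selection, the PAG of a minimal Markov DAG is the true PAG of a supergraph of the causal graph.

## 2 Graphical Preliminaries

Lowercase Roman letters denote vertices. Inside a density, a set of vertices stands for its value.

The true causal graph $G$ is a DAG over measured variables $V$, latent variables $L$, and childless binary selection variables $S$. Let $n=|V|$. The set $\mathrm{An}(W)$ consists of $W$ and its ancestors in $G$.

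A *causal model* on $G$ gives each vertex a *mechanism*, its conditional density given its parents. The observational density $p$ is that of $V$ given $S=1$. The density $p(\cdot\mid do(X))$ is obtained by deleting the mechanisms of $X$, fixing $X$, conditioning on $S=1$, and integrating out $L$.

For disjoint $A,B,C\subseteq V$, write $A\perp_G B\mid C$ if $C\cup S$ d-separates $A$ from $B$. Let $I(G)$ be the set of these statements. It obeys the semigraphoid rules of symmetry, decomposition, weak union and contraction. The PAG of a DAG $H$ over $V$ represents all graphs $G'$ with $I(G')=I(H)$. It *identifies* $p(Y\mid do(X))$ if any two causal models on such graphs that share $p$ agree on this density.

A DAG $H$ over $V$ is *Markov to $G$* if $I(H)\subseteq I(G)$. It is also *minimal* if no DAG $H'$ satisfies $I(H)\subsetneq I(H')\subseteq I(G)$. Edge-minimal Markov DAGs, which Ramsey et al. assume in their algorithm template, are minimal. Indeed, $I(H)\subseteq I(H')$ makes every adjacency of $H'$ an adjacency of $H$, and equal adjacencies then force equal unshielded colliders.

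The completed partially directed acyclic graph (CPDAG) of $H$ directs exactly the edges on which all Markov equivalent DAGs agree. Its *components* are the connected components of its undirected part. We write $\mathrm{Pa}$ for parents in the CPDAG and $\mathrm{pa}_F$ for parents in a DAG $F$. We use four standard facts (Andersson et al., 1997; Chickering, 1995; Verma and Pearl, 1990).

- **(F1)** The components can be ordered so that every directed edge goes to a later component. All vertices in a component $\tau$ have the same parents, $\mathrm{Pa}(\tau)$.
- **(F2)** The DAGs equivalent to $H$ arise by orienting each component independently, without cycles or unshielded colliders. Any clique of a component can be placed first in it, in any order.
- **(F3)** If $\mathrm{pa}_H(v)=\mathrm{pa}_H(u)\cup\{u\}$, reversing $u\to v$ gives an equivalent DAG.
- **(F4)** Fix a topological order of $H$. Then $H$ is Markov to $G$ if and only if each vertex is separated in $G$ from its other predecessors by its $H$-parents.

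A CPDAG path is *possibly directed* if each edge is undirected or points forward. Let $\mathrm{Nd}(\tau)$ be the set of vertices outside $\tau$ that no such path from $\tau$ reaches. Both $\mathrm{Nd}(\tau)$ and $\mathrm{Nd}(\tau)\cup\tau$ are initial segments of a topological order of $H$.

**Key assumptions.**

- **Positivity.** The observational and interventional densities, and their marginals, are finite and strictly positive.
- **Markov input.** The DAG $H$ is Markov to $G$. Under Faithfulness, this holds for every DAG that is Markov to $p$, including the DAG induced by any permutation.

Faithfulness is needed only to interpret observed independences as separations in $G$. We do not assume that any DAG over $V$ represents $I(G)$ exactly.

## 3 Reading Effects from LV-Dumb

Let $X,Y\subseteq V$ be disjoint and nonempty. Let $D$ consist of $Y$ and all vertices with a possibly directed path to $Y$ that contains no vertex of $X$. Call a directed CPDAG edge $x\to v$ *visible* if $\mathrm{Pa}(x)\not\subseteq\mathrm{Pa}(v)$.

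**Definition 2 (Amenable Query).** The query $(X,Y)$ is *amenable* if no undirected edge joins $X$ to $D$ and every directed edge from $X$ to $D$ is visible.

These are CPDAG forms of the notions of Zhang (2008) and Perković et al. (2018). For an amenable query, $D$ is a union of components, and each component $\tau\subseteq D$ has $\mathrm{Pa}(\tau)\subseteq D\cup X$. The candidate answer is

$$
p(Y\mid do(X))=\int\prod_{\tau\subseteq D}p\bigl(\tau\mid \mathrm{Pa}(\tau)\bigr)\,d(D\setminus Y). \tag{$\star$}
$$

This expression is due to Perković (2020), who proves it for a correct CPDAG with no hidden variables. Our concern is whether it holds when both conditions fail.

## 4 The Checked LV-Dumb Algorithm

A *test* $\langle a,v,K\rangle$ consists of a clique $K$ in a component $\sigma$, a vertex $v\in K$, and a parent $a\in\mathrm{Pa}(\sigma)$. It *passes* if

$$
a\not\perp_G v\mid (\mathrm{Pa}(\sigma)\cup K)\setminus\{a,v\}.
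$$

Each test corresponds to a deletion move of greedy equivalence search (Chickering, 2002). There can be exponentially many, and we select a few.

Say that a component $\tau$ *hangs from* a component $\sigma$ if $\mathrm{Pa}(\tau)\cap\sigma$ is a nonempty clique and $\mathrm{Pa}(\tau)\setminus\sigma\subseteq\mathrm{Pa}(\sigma)$. By (F1), $\tau$ hangs from at most one component.

**Lemma 1.** Suppose $\mathrm{Pa}(\tau)\neq\emptyset$.

1. If $\tau$ hangs from $\sigma$, then $\mathrm{Pa}(\sigma)\not\subseteq\mathrm{Pa}(\tau)$.
2. If $\tau$ hangs from no component, there are distinct $s,t\in\mathrm{Pa}(\tau)$ and a set $Z$ with $\mathrm{Pa}(\tau)\subseteq Z\subseteq\mathrm{Nd}(\tau)$ such that $s\perp_G t\mid Z\setminus\{s,t\}$.

We use three lists of tests.

- **Edge tests.** For each directed edge $a\to v$, list $\langle a,v,\{v\}\rangle$.
- **Clique tests.** For each $\tau$ that hangs from some $\sigma$, put $K=\mathrm{Pa}(\tau)\cap\sigma$ and choose one $a\in\mathrm{Pa}(\sigma)\setminus\mathrm{Pa}(\tau)$. List $\langle a,v,K\rangle$ for each $v\in K$.
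- **Treatment tests** (for an amenable query). For each component $\tau\subseteq D$ and each component $\sigma$ meeting $X\cap\mathrm{Pa}(\tau)$, choose one $a\in\mathrm{Pa}(\sigma)\setminus\mathrm{Pa}(\tau)$. List $\langle a,v,K\rangle$ for each clique $K\subseteq X\cap\sigma$ with $|K|\ge2$ and each $v\in K$.

If $H$ has $m$ edges, there are at most $m$ edge tests. There are also at most $m$ clique tests, since each can be charged to an edge from $v$ into $\tau$. With $k=|X|$, there are at most $nk(2^{k-1}-1)$ distinct treatment tests. There are none if $k=1$, or more generally if no undirected edge joins two treatments.

**Lemma 2 (Repair).** Suppose $\langle a,v,K\rangle$ fails. Orient the CPDAG with $K$ first in its component and $v$ last in $K$, and delete $a\to v$. The result is Markov to $G$ and has strictly more separations than $H$. In particular, a minimal DAG passes every test.

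**Algorithm 1 (Checked LV-Dumb).** *Input:* a Markov DAG $H$, a separation oracle, and a query $(X,Y)$.

1. Compute the CPDAG of $H$.
2. Run the edge and clique tests. If the query is amenable, run the treatment tests.
3. If a test fails, update $H$ by Lemma 2 and return to step 1.
4. Return the PAG of $H$. If the query is amenable, also return $(\star)$.

Each restart removes an edge. For a single treatment, the algorithm therefore makes at most $\sum_{j\le m}2j=m(m+1)$ tests, with no sparsity assumption.

## 5 Theoretical Guarantees

Throughout, $H$ is Markov to $G$. Latent and selection variables are unrestricted unless stated otherwise.

### 5.1 Soundness of Arrowheads

**Theorem 1.** Suppose the edge and clique tests pass. Then no vertex of a component $\tau$ is an ancestor in $G$ of a vertex in $\mathrm{Nd}(\tau)$. If $\mathrm{Pa}(\tau)\ne\emptyset$, none is an ancestor of a selection variable either.

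An arrowhead in the PAG of $H$ appears in every equivalent DAG, hence in the CPDAG. Thus every arrowhead of that PAG makes a true claim of non-ancestry.

*Intuition.* Suppose a vertex is secretly an ancestor of its supposed parents. The edge tests connect it to each of them. These connections combine, with each other or with one supplied by a clique test, to open a path that $H$ declares blocked.

### 5.2 Soundness of Effects

**Theorem 2.** If $(X,Y)$ is amenable and the edge, clique and treatment tests pass, then $(\star)$ holds in every causal model on $G$.

*Intuition.* The factor for $\tau$ can change under intervention only if latent variables link a treatment to $\tau$. Such a link would also carry dependence from the treatment's parents to $\tau$. Visibility and the tests exclude this.

**Corollary 1 (No Multiplicity Correction).** Fix $H$, Markov to $G$, and an amenable query, independently of the test sample. Run each listed test at level $\alpha$, with independence as the null hypothesis. Report $(\star)$ only if all tests reject. The probability of reporting an incorrect formula is at most $\alpha$.

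*Proof.* If $(\star)$ is incorrect, Theorem 2 gives a fixed listed null hypothesis that is true. Reporting requires rejecting it. ∎

This is the intersection–union argument of Berger (1982). It applies because the certificate asks only for dependences.

### 5.3 Completeness for the Returned PAG

**Theorem 3.** The PAG of $H$ identifies $p(Y\mid do(X))$ if and only if $(X,Y)$ is amenable, and the identified value is $(\star)$. If the query is not amenable, two faithful linear Gaussian models with this PAG and the same observational distribution disagree on the effect.

### 5.4 What the Returned PAG Represents

**Theorem 4.** Suppose $S=\emptyset$ and $H$ is minimal. There is a DAG $H'$ equivalent to $H$ such that adding its edges to $G$ gives a DAG $G^+$ with $I(G^+)=I(H)$.

Every causal model on $G$ is a model on $G^+$ whose mechanisms ignore the added parents. The true model therefore belongs to the class described by the LV-Dumb PAG, although it may be an unfaithful member. Any conclusion valid throughout that class is true, including adjustment formulas, conditional effects, and bounds on unidentified effects. A tail, however, records ancestry in $G^+$, which need not hold in $G$.

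The next result gives a condition under which LV-Dumb must give an answer. Call two measured variables *confounded* if they have a common latent ancestor through paths with only latent interior vertices. A *district* is a connected component of this relation. Let $N(v)$ consist of the district of $v$ and its measured causes through such paths.

**Proposition 1.** Suppose $S=\emptyset$, $H$ is minimal, and:

- $x$ is alone in its district;
- $N(x)\not\subseteq N(v)$ for every $v\ne x$;
- each $u\in N(x)\setminus\{x\}$ has some $u'\in N(x)\setminus\{x\}$ with $u\notin N(u')$ and $u'\notin N(u)$.

Then $(\{x\},Y)$ is amenable for every $Y$.

### 5.5 The Cost of Joint Interventions

**Theorem 5.** For each $k\ge3$, there is a DAG $H$ on $k+3$ vertices and an amenable query with $k$ treatments that have the following property. Consider any deterministic procedure that knows $H$ is Markov to $G$ and adaptively queries statements $A\perp_G B\mid C$. Suppose it accepts when $G=H$, and never accepts when $(\star)$ fails in some faithful model on $G$. Then it makes at least $k(2^{k-1}-2)$ queries when $G=H$.

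On this instance, Algorithm 1 uses $k2^{k-1}+O(k)$ tests. The construction adapts the hidden separating set of Zhang et al. (2024) so that missing it changes a causal effect.

### 5.6 Summary Corollary

**Corollary 2.** Under arbitrary latent confounding and selection bias, the PAG of a minimal Markov DAG has only correct arrowheads and is interventionally sound. For an arbitrary Markov DAG with $m$ edges, passing a list of at most $2m$ tests guarantees all its arrowheads and all its identified single-treatment effects.

*Proof.* Combine Lemma 2 with Theorems 1–3. ∎

## 6 Discussion and Conclusion

LV-Dumb has a correctness guarantee for the effects it identifies, even when its graph is wrong. For single treatments, a short list of dependence tests secures that guarantee whether or not the search reached an optimum. Our results also separate arrowheads from tails. This agrees with the 100-node simulations of Ramsey et al., where LV-Dumb's arrow-path precision was about 0.99 and its tail-path precision about 0.93.

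There are three limitations. First, the true PAG may identify effects that LV-Dumb leaves unanswered. Second, the certificate assumes that the input DAG is Markov to $G$, so it does not protect against edges missed through weak dependence. Third, our results concern acyclic systems, and we have run no experiments. Bounding the bias when the input is only approximately Markov is a natural next step.

## Appendix A: Algorithm Details

*Proof of Lemma 1.* For part 1, let $K=\mathrm{Pa}(\tau)\cap\sigma$ and suppose $\mathrm{Pa}(\sigma)\subseteq\mathrm{Pa}(\tau)$. Then $\mathrm{Pa}(\tau)=K\cup\mathrm{Pa}(\sigma)$. Orient the CPDAG with $K$ first in $\sigma$. The edge from the last vertex of $K$ to the first vertex of $\tau$ is reversible by (F3). This contradicts its being directed in the CPDAG.

For part 2, take a topological order of $H$ that lists components consecutively and begins with $\mathrm{Nd}(\tau)$. Let $t$ be the last vertex of $\mathrm{Pa}(\tau)$, let $\sigma$ be its component, and let $Z$ be the initial segment ending at $t$.

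Suppose every other member of $\mathrm{Pa}(\tau)$ were an $H$-parent of $t$. Those outside $\sigma$ would lie in $\mathrm{Pa}(\sigma)$, and those inside would form a clique with $t$ by (F2). Then $\tau$ would hang from $\sigma$. Hence some $s\in\mathrm{Pa}(\tau)\setminus\{t\}$ is not an $H$-parent of $t$. Now (F4) and weak union give the separation. ∎

*Proof of Lemma 2.* In the stated orientation, $v$ has parents $(\mathrm{Pa}(\sigma)\cup K)\setminus\{v\}$. Apply contraction to its statement in (F4) and the failed test. This gives the statement for $v$ with $a$ removed from its parents. The other statements are unchanged, so the new DAG is Markov to $G$. Deleting an edge preserves all separations and creates one between its endpoints. ∎

## Appendix B: Correctness Proofs

### B.1 Moral Graphs and Blocks

For $W\subseteq V$, let $M_W$ be the moral graph of $G$ restricted to $\mathrm{An}(W\cup S)$, with $S$ then deleted. If $A,B,C$ partition $W$, then $A\perp_G B\mid C$ holds exactly when $C$ separates $A$ from $B$ in $M_W$ (Lauritzen et al., 1990). The graph $M_W$ grows with $W$.

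In the moral graph of $H$ restricted to $\mathrm{Nd}(\tau)\cup\tau$, every neighbor of $\tau$ lies in $\tau\cup\mathrm{Pa}(\tau)$, and no new edge appears inside $\tau$. Since $H$ is Markov to $G$,

$$
\tau\perp_G \mathrm{Nd}(\tau)\setminus\mathrm{Pa}(\tau)\mid\mathrm{Pa}(\tau), \tag{1}
$$

$$
u\perp_G v\mid(\mathrm{Nd}(\tau)\cup\tau)\setminus\{u,v\}\quad\text{for nonadjacent }u,v\in\tau. \tag{2}
$$

Call $W$ *ancestral* if $\mathrm{An}(W\cup S)\cap V=W$. Its *blocks* are the connected components of the graph on $\mathrm{An}(W\cup S)$ that retains only edges out of latent vertices. The *scope* of a block is the set of measured vertices that belong to it or are parents of its members. Blocks are a form of the c-components of Tian and Pearl (2002).

**Lemma 3.** Let $W$ be ancestral.

1. Two vertices of $W$ share a scope if and only if $M_W$ joins them by a path with only latent interior vertices. Thus the scopes determine separation among measured vertices in $M_W$.
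2. If $W\subseteq W'$ and $W'$ is ancestral, each block of $W$ lies in a block of $W'$, and its scope lies in that block's scope.
3. If $v\in W$ is not an ancestor of $(W\setminus\{v\})\cup S$ and its block has scope $Q$, then $v\perp_G W\setminus Q\mid Q\setminus\{v\}$.
4. If $W=\mathrm{Nd}(\tau)\cup\tau$ and a scope $Q$ meets $\tau$, then $Q\subseteq\tau\cup\mathrm{Pa}(\tau)$ and $Q\cap\tau$ is a clique of the CPDAG.

*Proof.* The families $(\{u\}\cup\mathrm{pa}_G(u))\setminus S$, for $u\in\mathrm{An}(W\cup S)$, are cliques covering all edges of $M_W$. Two vertices belong to one block exactly when their families are linked by a sequence of families in which consecutive members share a latent vertex. This proves part 1. Part 2 follows from the definition.

In part 3, $v$ has no child in $\mathrm{An}(W\cup S)$, so it belongs only to the scope of its own block. Apply part 1. Part 4 follows from part 1, (1) and (2). ∎

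### B.2 Proof of Theorem 1

We first prove, by induction along the component order, that

$$
\mathrm{Pa}(\tau)\ne\emptyset\quad\Longrightarrow\quad\tau\cap\mathrm{An}(\mathrm{Pa}(\tau)\cup S)=\emptyset. \tag{3}
$$

Put $P=\mathrm{Pa}(\tau)$ and suppose $b\in\tau\cap\mathrm{An}(P\cup S)$.

*Step 1 (Paths to the parents).* Let $P\subseteq Z\subseteq\mathrm{Nd}(\tau)$. The assumption on $b$ gives $M_{Z\cup\{b\}}=M_Z$. By (1),

$$
P\text{ separates }b\text{ from }Z\setminus P\text{ in }M_Z. \tag{4}
$$

For each $s\in P$, the edge test for $s\to b$ gives a path $\mu_s$ from $b$ to $s$ in $M_P$ that meets $P$ only at $s$. It is also a path in $M_Z$. By (4), it meets $Z$ only at $s$.

*Step 2 ($\tau$ hangs from no component).* Take $s,t,Z$ from Lemma 1. The paths $\mu_s$ and $\mu_t$ join $s$ to $t$ in $M_Z$ while avoiding $Z\setminus\{s,t\}$. This contradicts the separation in that lemma.

*Step 3 ($\tau$ hangs from $\sigma$).* Let $K=P\cap\sigma$ and $Z=K\cup\mathrm{Pa}(\sigma)$, so $P\subseteq Z\subseteq\mathrm{Nd}(\tau)$. Let $a\in\mathrm{Pa}(\sigma)\setminus P$ be the vertex chosen for the clique tests. Since $\mathrm{Pa}(\sigma)\neq\emptyset$, induction shows that no member of $K$ is an ancestor of $\mathrm{Pa}(\sigma)\cup S$.

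Choose $v\in K$ that is not an ancestor of another member of $K$. Then $v$ has no child in $\mathrm{An}(Z\cup S)$. Its neighbors in $M_Z$ are therefore its $G$-parents, which are pairwise adjacent.

The test $\langle a,v,K\rangle$ gives a path $\nu$ from $a$ to $v$ in $M_Z$ that meets $Z$ only at its endpoints. The vertices just before $v$ on $\nu$ and on $\mu_v$ are equal or adjacent. Removing $v$ and joining the paths gives a walk from $b$ to $a$ that avoids $P$. This contradicts (4) and proves (3).

*Step 4 (Conclusion).* Let $\tau$ be any component. A directed path in $G$ from $\tau$ to $\mathrm{Nd}(\tau)$ avoids $S$, whose members are childless. It avoids $\mathrm{Pa}(\tau)$ by (3). It is therefore d-connecting given $\mathrm{Pa}(\tau)\cup S$, contrary to (1). Together with (3), this proves the theorem. ∎

We record a consequence. A vertex outside $\mathrm{Nd}(\tau)\cup\tau$ lies in a component $\rho$ with $\mathrm{Pa}(\rho)\ne\emptyset$ and $\mathrm{Nd}(\tau)\cup\tau\subseteq\mathrm{Nd}(\rho)$. Hence, when the edge and clique tests pass,

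$$
\mathrm{Nd}(\tau)\cup\tau\text{ is ancestral, and so is }\mathrm{Nd}(\tau)\text{ if }\mathrm{Pa}(\tau)\neq\emptyset. \tag{5}
$$

### B.3 Proof of Theorem 2

Fix a component $\tau\subseteq D$. The set $W=\mathrm{Nd}(\tau)\cup\tau$ is ancestral by (5).

*Step 1 (No block containing a treatment has a scope meeting $\tau$).* Suppose $x\in X$ lies in such a block of $W$. By Lemma 3(4), its scope lies in $\tau\cup\mathrm{Pa}(\tau)$. In particular, $x\in\mathrm{Pa}(\tau)$.

Let $\sigma$ be the component of $x$, and let $a\in\mathrm{Pa}(\sigma)\setminus\mathrm{Pa}(\tau)$ be the vertex chosen for the treatment tests. It exists by visibility. Since $D$ is a union of components and $x\notin D$, the set $\sigma$ is disjoint from $D$. Thus $\sigma\cap\mathrm{Pa}(\tau)\subseteq X$.

Define
$$
U=\mathrm{Nd}(\sigma)\cup\bigl(\sigma\cap\mathrm{An}(x)\bigr).
$$
By (5) and Theorem 1, $U$ is ancestral and $x$ is not an ancestor of $(U\setminus\{x\})\cup S$. Also $U\subseteq\mathrm{Nd}(\sigma)\cup\sigma\subseteq\mathrm{Nd}(\tau)$.

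Let $Q$ be the scope of the block of $x$ in $U$, and put $K=Q\cap\sigma$. We apply Lemma 3(2) and (4) twice.

- Comparing $U$ with $W$ gives $Q\subseteq\mathrm{Pa}(\tau)$. Hence $a\notin Q$ and $x\in K\subseteq X$.
- Comparing $U$ with $\mathrm{Nd}(\sigma)\cup\sigma$ shows that $K$ is a clique and $Q\subseteq\mathrm{Pa}(\sigma)\cup K\subseteq U$.

Lemma 3(3) gives $x\perp_G U\setminus Q\mid Q\setminus\{x\}$. By decomposition and weak union,
$$
x\perp_G a\mid(\mathrm{Pa}(\sigma)\cup K)\setminus\{a,x\}.
$$
So $\langle a,x,K\rangle$ fails. This is an edge test if $|K|=1$ and a treatment test otherwise, a contradiction.

*Step 2 (The factor for $\tau$ is invariant).* Mechanisms outside $\mathrm{An}(W\cup S)$ integrate to one. Among the rest, each latent variable occurs in the mechanisms of only one block. Setting $S=1$ and integrating out the latent variables therefore expresses $p(W)$, up to a constant, as a product with one factor per block. Each factor depends only on that block's scope.

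Let $g$ be the product of the factors whose scopes meet $\tau$. By Lemma 3(4), $g$ depends only on $\tau\cup\mathrm{Pa}(\tau)$. The other factors do not involve $\tau$, so
$$
p(\tau\mid\mathrm{Nd}(\tau))=\frac{g}{\int g\,d\tau}=p(\tau\mid\mathrm{Pa}(\tau)).
$$
Intervention deletes only mechanisms of treatments, and by Step 1 none of these enters $g$. The same calculation gives
$$
p\bigl(\tau\mid\mathrm{Nd}(\tau)\setminus X,\,do(X)\bigr)=p(\tau\mid\mathrm{Pa}(\tau)), \tag{6}
$$
with $X$ at its assigned value.

*Step 3 (Conclusion).* List the components of $D$ in the order of (F1). Those preceding $\tau$ lie in $\mathrm{Nd}(\tau)\setminus X$ and together contain $\mathrm{Pa}(\tau)\setminus X$. By (6), the interventional density of $\tau$ given these components is $p(\tau\mid\mathrm{Pa}(\tau))$. Multiplying and integrating out $D\setminus Y$ gives $(\star)$. ∎

### B.4 Proof of Theorem 3

The following lemma is a linear Gaussian version of Zhang's (2008) observation that an invisible edge may be confounded.

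**Lemma 4.** Let $F$ be a DAG over $V$ with an edge $x\to v$ such that $\mathrm{pa}_F(x)\subseteq\mathrm{pa}_F(v)$. Suppose $x\in X$ and some directed path from $v$ to $y$, possibly of length zero, avoids $X$. Let $F^*$ be $F$ with a new latent parent of $x$ and $v$. Then $I(F^*)=I(F)$. Moreover, there are faithful linear Gaussian models on $F$ and $F^*$ with the same $p$ and different $p(y\mid do(X))$.

*Proof.* Clearly $I(F^*)\subseteq I(F)$. Every initial segment of a topological order of $F$ is ancestral in $F^*$. The block of its last vertex $u$ has scope $\{u\}\cup\mathrm{pa}_F(u)$. For $u=v$, this uses the assumed inclusion of parents. Lemma 3(3) and (F4) give $I(F)\subseteq I(F^*)$.

In a linear model on $F$, let $c$ be the sum of the coefficient products along directed paths from $v$ to $y$ that avoid $X$. This is a nonzero polynomial. Generic parameters make $c\ne0$ and the distribution faithful (Spirtes et al., 2000).

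Write the equation for $x$ as $x=\beta^\top\mathrm{pa}_F(x)+\varepsilon_x$. Add $x-\beta^\top\mathrm{pa}_F(x)$ to the equation for $v$, and replace its error by $\varepsilon_v-\varepsilon_x$. The observational distribution is unchanged, and no new measured parent is needed. The errors of $x$ and $v$ now form a nondegenerate Gaussian pair. Such a pair can be generated by one common Gaussian variable and independent noises, so this is a model on $F^*$.

Under $do(X)$, the mean of $y$ changes by $c\,\bigl(x-\beta^\top E[\mathrm{pa}_F(x)\mid do(X)]\bigr)$. The expectation does not depend on the value assigned to $x$, so the change is not identically zero. ∎

*Proof of Theorem 3.* If $I(G')=I(H)$, then $H$ is minimal for $G'$. By Lemma 2 and Theorem 2, $(\star)$ holds for every amenable query in every model on $G'$.

Now suppose the query is not amenable. There is a possibly directed path $x,v_1,\dots,v_r$ from $X$ to $Y$ that meets $X$ only at $x$ and whose first edge is undirected or not visible. Take a shortest one.

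By (F1), the path meets each component in a consecutive stretch. Each stretch is chordless, since a chord would be undirected and would give a shorter path of the same kind. Use (F2) to orient each component it meets with the first vertex of the stretch placed first, and orient the other components arbitrarily as in (F2). The absence of unshielded colliders forces every stretch to point forward.

The resulting DAG $F$ is equivalent to $H$, contains $x\to v_1\to\dots\to v_r$, and satisfies
$$
\mathrm{pa}_F(x)=\mathrm{Pa}(x)\subseteq\mathrm{Pa}(v_1)\subseteq\mathrm{pa}_F(v_1).
$$
Apply Lemma 4. ∎

### B.5 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let $h_1,\dots,h_n$ be a topological order of $H$, and put $A_j=\mathrm{An}(\{h_1,\dots,h_j\})\cap V$. These sets are nested and ancestral. Choose an order $\prec$ of $V$ that respects ancestry in $G$ and has every $A_j$ as an initial segment.

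Let $U_v$ be the initial segment ending at $v$, and let $Q_v$ be the scope of the block of $v$ in $U_v$. Define $H'$ by $\mathrm{pa}_{H'}(v)=Q_v\setminus\{v\}$, and let $G^+$ be $G$ with these edges added. Along a directed path in $G^+$, the measured vertices increase in $\prec$. Any cycle would use a new edge, so $G^+$ is acyclic.

Let $U$ be an initial segment of $\prec$. New edges point forward between measured vertices, so $U$ has the same ancestors and blocks in $G$ and $G^+$. It also has the same scopes: for $v\in U$, Lemma 3(2) already places $Q_v$ in the scope of the block of $v$.

Consider a separation statement whose variables have $U$ as their set of measured ancestors in $G$. Their ancestors in $G^+$ are the same as in $G$. By Lemma 3(1), the statement holds in $G$ if and only if it holds in $G^+$.

This applies to the statements (F4) for $H$, with $U=A_j$. It also applies to those for $H'$, with $U=U_v$, which hold in $G$ by Lemma 3(3). So both $H$ and $H'$ are Markov to $G^+$. Since $G^+$ contains $H'$ and $G$, we also have $I(G^+)\subseteq I(H')\cap I(G)$. Therefore
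$$
I(H)\subseteq I(G^+)=I(H')\subseteq I(G).
$$
Minimality gives $I(H)=I(H')$. ∎

*Proof of Proposition 1.* The set $N(v)$ is the scope of the block of $v$ in $V$. In the construction above, $Q_v\subseteq N(v)$. The whole block of $x$ lies in $\mathrm{An}(x)$, because $x$ is its only measured vertex. Hence $Q_x=N(x)$.

By the third hypothesis, each $H'$-parent of $x$ is nonadjacent to another. All edges into $x$ are therefore directed in the CPDAG.

Let $x\to v$ be an edge of $H'$. Then $x\in N(v)$, so the second hypothesis gives a parent $u$ of $x$ outside $N(v)$. This $u$ is not adjacent to $v$. Reversing $x\to v$ would create an unshielded collider, so the edge is directed in the CPDAG, and $u$ makes it visible. Thus $x$ has no undirected edge and all its outgoing edges are visible. ∎

### B.6 Proof of Theorem 5

Let $V=\{a,z,y\}\cup X$ with $|X|=k$. Let $H$ contain a complete DAG on $X$, the edges $a\to x\leftarrow z$ and $x\to y$ for every $x\in X$, and the edge $z\to y$. Its components are $\{a\}$, $\{z\}$, $X$ and $\{y\}$. The query $(X,\{y\})$ is amenable, and $(\star)$ is adjustment for $z$.

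*Step 1 (Alternatives).* Choose $x\in X$ and split $X\setminus\{x\}$ into an ordered pair of nonempty sets $R,T$. There are $k(2^{k-1}-2)$ choices. Reorient $X$ in the order $R,x,T$ and delete $a\to x$, giving a DAG $F_{x,R}$.

The parents of $x$ are now $R\cup\{z\}$, all of which are parents of $y$. Apply Lemma 4 to $x\to y$, and call the resulting graph $G_{x,R}$. Then $I(H)\subseteq I(F_{x,R})=I(G_{x,R})$.

Formula $(\star)$ holds for models on $F_{x,R}$, since this is a subgraph of a DAG equivalent to $H$. It therefore fails for the faithful model on $G_{x,R}$ supplied by Lemma 4.

*Step 2 (Their separations).* The graph $F_{x,R}$ has three nonadjacent pairs. Suppose $C$ separates one of them. Below, $r$ ranges over $R$ and $t$ over $T$.

- **Pair $a,z$.** Every other vertex is a common child of the pair or a descendant of one. So $C=\emptyset$, which also separates them in $H$.
- **Pair $a,y$.** The paths $a\to r\to y$ and $a\to t\to y$ force $R\cup T\subseteq C$. The paths $a\to t\leftarrow z\to y$ and $a\to t\leftarrow x\to y$ then force $C=X\cup\{z\}$, which also separates them in $H$.
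- **Pair $a,x$.** The paths $a\to r\to x$ force $R\subseteq C$, and then $a\to r\leftarrow z\to x$ forces $z\in C$. The paths $a\to t\leftarrow x$ exclude $T$ and its descendant $y$. So $C=R\cup\{z\}$.

*Step 3 (Counting).* Two sets are d-separated exactly when all pairs of their members are. A query can therefore distinguish $G_{x,R}$ from $H$ only if it conditions on $R\cup\{z\}$, puts $a$ and $x$ on opposite sides, and holds in $G_{x,R}$. The query determines $R$. It also determines $x$, because $a$ is adjacent to every other treatment in $G_{x,R}$.

Each query thus excludes at most one alternative. If the procedure makes fewer than $k(2^{k-1}-2)$ queries when $G=H$, some $G_{x,R}$ gives identical answers. The procedure accepts that graph, a contradiction. ∎

## Appendix C: Supplementary Traces

### Trace 1: A False Tail with a Correct Effect

**True model.** Let $G$ consist of $a\to x\leftarrow b$ and $x\to c\leftarrow\ell\to y\leftarrow w$, with $\ell$ latent.

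**DAG.** Let $H$ consist of $a\to x\leftarrow b$, the edge $x\to c$, and edges from $x,c,w$ into $y$. It is Markov to $G$. It is also edge-minimal, since a Markov DAG with only the five true adjacencies would need colliders at both ends of the edge between $c$ and $y$.

**Analysis.** The PAG of $H$ contains $x\to y$, although $x$ is not an ancestor of $y$. The query $(\{x\},\{y\})$ is amenable, and $(\star)$ gives
$$
\int p(w)\,p(c\mid x)\,p(y\mid x,c,w)\,dc\,dw=p(y\mid x)=p(y).
$$
This is the correct null effect.

The edge $c\to y$ is not visible, so LV-Dumb gives no answer for the effect of $c$ on $y$. Reading $H$ as a causally sufficient model would generically give a false nonzero effect. The true PAG contains $c\leftrightarrow y$ and identifies the effect as null.

### Trace 2: Clique Tests Cannot Be Omitted

**True model.** Let $G$ consist of $a\to e\leftarrow b$ and $e\to c\leftarrow f$.

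**DAG.** The permutation $(a,b,c,e,f)$ induces a Markov DAG with components $\{a\}$, $\{b\}$, $\{c,e\}$ and $\{f\}$. The parents of $\{c,e\}$ are $a,b$, and the parents of $f$ are $c,e$.

**Analysis.** Every edge test passes, yet the compelled edge $c\to f$ wrongly denies that $f$ affects $c$. The clique test $\langle a,c,\{c,e\}\rangle$ fails, because $a\perp_G c\mid\{b,e\}$. Algorithm 1 deletes $a\to c$. Two failed edge tests then delete $b\to c$ and $e\to f$, leaving the true graph.
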